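\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assA}{Assumptions A}
\newtheorem*{assB}{Assumptions B}
\newtheorem*{assC}{Assumption C}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bX}{\bm X}
\newcommand{\tX}{\tilde{\bm X}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\fu}{\mathrm{full}}
\newcommand{\stp}{\stackrel{P}{\to}}
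\newcommand{\std}{\stackrel{d}{\to}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Control Variates Can Inflate the Variance of Characteristic
Function Based Indirect Inference Without Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, do R\^ego Sousa and Kl\"uppelberg fit a stationary time series
by matching the empirical characteristic function of $n$ observed blocks
with that of $H$ simulated blocks. At each frequency below a threshold they
reduce the simulation variance by two control variates. We determine the
effect on the parameter estimator when $H/n$ has a finite positive limit
and the weight function is positive with an exponential moment.
Through every process with joint densities, a finite fourth moment and
sufficiently fast mixing there pass smooth one-parameter models in which the
control variates, with the original threshold, multiply the asymptotic
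variance by an arbitrarily large factor. Without a threshold, and for blocks
of length at least three, those of these processes that are linear and have
all moments obey a dichotomy: the control variates are never harmful if the
innovations are Gaussian, and the factor is unbounded otherwise. The factor
is also unbounded in the Poisson-AR(1) model with the original tuning, for a
linear combination of the parameters, along an explicit path on which counts
become rare. A reweighting of the simulated blocks based on the same moments
is never harmful, and has the least asymptotic variance among linear
corrections of this kind.
\end{abstract}

\section{Introduction}

Consider a stationary time series $(X_j)_{j\in\Z}$ with an unknown parameter
$\theta\in\Theta\subset\R^q$ and an intractable likelihood. Following
\citet{Feu} and \citet{KY}, one can estimate $\theta$ by comparing the
empirical characteristic function (chf) of the blocks
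\[
\bX_j=(X_j,\dots,X_{j+p-1}),\qquad j=1,\dots,n,
\]
with the chf of the model. When the latter is also unavailable,
\citet{DSK} replace it by an average over $H$ independent simulated blocks,
in the spirit of indirect inference \citep{GMR}. If $H/n\to\infty$, the
resulting estimator has the limit law of the oracle estimator, which uses
the exact chf.

Their second estimator uses the mean and covariance matrix of a block,
which are often known. At each frequency $t$ below a threshold, the
simulated values of $e^{i\la t,x\ra}$ are regressed on the control variates
$\la t,x\ra$ and $\la t,x\ra^2$. This cannot increase the asymptotic variance
of the simulated chf at any frequency, and \citet[Remark~4.1]{DSK} conclude
in favor of the corresponding parameter estimator. They prove its
consistency and support the conclusion by simulations with $H/n=7.5$.

The purpose of this paper is to find out how much such a correction can gain
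and how much it can lose. The question is invisible in the limit law when
$H/n\to\infty$, so we let $H/n\to c\in(0,\infty)$. We first derive the limit
law, for a class of simulators that includes discontinuous ones. It yields a
lower bound for the variance under linear corrections built from the known
moments. The bound is attained by using all monomials of the block as
control variates at every frequency. For blocks with a density it is
strictly larger than the oracle variance, so that these corrections do not
allow $H/n\to\infty$ to be replaced by a finite limit.

Our main results concern the loss. The estimator depends on an integral of
the simulation errors over all frequencies, in which these errors may largely
cancel. A regression whose regressors change with the frequency can destroy
the cancellation. We prove that the resulting loss is unbounded in three
situations.

First, fix any process with joint densities, a finite fourth moment and
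$\sum_j\alpha_j^{1/2}<\infty$ for its mixing coefficients, and fix a positive
weight function with an exponential moment. With the threshold used by
\citet{DSK}, the ratio of the asymptotic variances with and without control
variates is unbounded over smooth one-parameter models through this process
(Theorem~\ref{th:thr}).

Second, removing the threshold does not in general remove the problem. Let
the process in addition be linear with all moments finite, and let $p\ge3$.
For Gaussian innovations the control variates then attain the lower bound.
For every other innovation law the ratio is again unbounded
(Theorem~\ref{th:lin}). The same holds with $m$ powers of $\la t,x\ra$ in
place of two, if $p\ge m+1$. The proof shows that a bounded ratio forces the
regression coefficients of the powers of $\la t,x\ra$ to be polynomials in
$t$, and then examines cumulants at complex frequencies.

Third, the loss occurs in a standard model. For the Poisson-AR(1) model,
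with the block length, weight and threshold of \citet{DSK}, we give a path of
parameter values along which the index of dispersion $D$ of the intensity
tends to zero. Along this path the variance of a linear combination of the
estimates is inflated by a factor of order at least $1/D$
(Theorem~\ref{th:par}). None of this contradicts the theorems of \citet{DSK}
or their numerical findings, which concern other parameter values.

The limit law is obtained by the method of \citet{PP}. The optimality of a
full coefficient matrix is the principle of multivariate control variates
\citep{RM}; \citet{DTT} have recently compared full and restricted
coefficient matrices for vector outputs under a weighted mean squared error.
The representation of the full correction by weights is known from survey
calibration \citep{DS} and from \citet{PS}. Control variates for indirect
inference go back at least to \citet{CDF}. The criterion used here is a
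maximum mean discrepancy, for which see \citet{BBDG} and, for time series,
\citet{AFP}. \citet{For} and \citet{Bha} reduce the simulation error through
the random inputs of the simulator instead of known moments. To our
knowledge, the worst case of frequency-wise control variates has not been
determined before.

Section~\ref{s2} defines the estimators, and Section~\ref{s3} contains the
limit law and the lower bound. The worst case over models is treated in
Section~\ref{s4} and the Poisson-AR model in Section~\ref{s5}. All proofs are
collected in the Appendix.

\section{Parameter estimation based on a simulated characteristic function}
\label{s2}

We write $f_t(x)=e^{i\la t,x\ra}$ for $t,x\in\R^p$. The true parameter is
$\theta_0$. The block $\bX_1$ has law $P$ and covariance matrix $\Gamma$, and
$\|\cdot\|_r$ is the norm of $L^r(P)$. The letter $C$ denotes positive
constants that may differ between occurrences.

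\subsection{The criterion}

Let $\vp(t,\theta)=\E f_t(\bX_1(\theta))$, $\vp=\vp(\cdot,\theta_0)$ and
$\vp_n(t)=n^{-1}\sum_{j=1}^nf_t(\bX_j)$. Throughout, the weight function $w$
is even, positive almost everywhere, and satisfies
\begin{equation}\label{eq:w}
\int_{\R^p}e^{\delta_0|t|}w(t)\dd t<\infty\quad\text{for some }\delta_0>0.
\end{equation}
The Gaussian and Laplace densities qualify. Let $\hat\Gamma$ be a consistent
estimator of $\Gamma$ computed from the data. We allow the two choices
\begin{equation}\label{eq:om}
\omega_n=\omega=w,\qquad\text{or}\qquad
\omega_n(t)=\frac{w(t)}{t^T\hat\Gamma t},\quad
\omega(t)=\bar w(t):=\frac{w(t)}{t^T\Gamma t}.
\end{equation}
In both cases $\int|t|^2\omega(t)\dd t<\infty$. Call $g:\R^p\to\C$ Hermitian
if $g(-t)=\overline{g(t)}$. The Hermitian functions in $L^2(\omega)$ form a
real Hilbert space $\cH$ with inner product
$(g,g')=\int g\,\overline{g'}\,\omega\dd t$ and norm $\|\cdot\|$.

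Given an approximation $\hat\vp(t,\theta)$ of the chf, an estimator
$\hat\theta$ is any measurable choice that minimizes
\begin{equation}\label{eq:crit}
\int_{\R^p}|\vp_n(t)-\hat\vp(t,\theta)|^2\omega_n(t)\dd t
\end{equation}
over $\Theta$ up to $o_P(1/n)$. The oracle estimator corresponds to
$\hat\vp(t,\theta)=\vp(t,\theta)$.

\subsection{Three approximations of the chf}

Let $\theta\mapsto\tX_j(\theta)$, $j=1,\dots,H$, be iid random functions,
independent of the data, with $\tX_j(\theta)$ distributed as $\bX_1(\theta)$.
Put $\vp_H(t,\theta)=H^{-1}\sum_jf_t(\tX_j(\theta))$.

Fix $m\ge2$ and suppose that the moments of a block are known up to order
$m$. Let $h_\theta(x)$ be the vector of all monomials in $x$ of degrees
$1,\dots,m$, centered by their expectations under $\theta$. In the simulated
sample at $\theta$, let $\bar h(\theta)$ and $\hat S(\theta)$ be the mean and
covariance matrix of $h_\theta$, and let $\hat b(t,\theta)$ be the mean of
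$(h_\theta-\bar h(\theta))f_t$. We consider approximations
\begin{equation}\label{eq:corr}
\hat\vp(t,\theta)=\vp_H(t,\theta)-\hat B(t,\theta)^T\bar h(\theta).
\end{equation}
For $t\ne0$ let $A_t$ be the matrix of rank $m$ for which $A_t^Th_\theta(x)$
lists the centered powers $\la t,x\ra,\dots,\la t,x\ra^m$. For a threshold
$k\in(0,\infty]$ define
\begin{equation}\label{eq:B}
\hat B^{\mc}=0,\qquad
\hat B^{\cv}=1_{\{t^T\hat\Gamma t<k\}}\,
A_t(A_t^T\hat SA_t)^{-1}A_t^T\hat b,\qquad
\hat B^{\fu}=\hat S^{-1}\hat b .
\end{equation}
The first choice with $\omega=w$ is the simulation based estimator of
\citet{DSK}. The second with $m=2$ and $\omega=\bar w$ is their control
variates based estimator, which they apply with $p=3$ and $k=1$.

\begin{remark}
The third choice needs no further moments, and can be written as
\[
\hat\vp^{\fu}(t,\theta)=\sum_{j=1}^H\pi_j(\theta)f_t(\tX_j(\theta)),\qquad
\pi_j=\frac1H\Big\{1-\bar h^T\hat S^{-1}
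\big(h_\theta(\tX_j(\theta))-\bar h\big)\Big\}.
\]
The $\pi_j$ do not depend on $t$. For $\omega=w$ the criterion
\eqref{eq:crit} is therefore a finite sum of values of the Fourier transform
of $w$. No numerical integration is needed when this transform is explicit.
\end{remark}

\section{Asymptotic behavior for a proportional number of simulations}
\label{s3}

We use two groups of assumptions. All suprema are assumed to be measurable.

\begin{assA}[Parameter space and process]\mbox{}
\begin{itemize}
\item[(a.1)] $\Theta$ is compact and $\theta_0$ is an interior point.
\item[(a.2)] $(X_j)$ is stationary and $\alpha$-mixing with
$\sum_j\alpha_j^{1/2}<\infty$.
\item[(a.3)] The covariance matrix $S(\theta)$ of $h_\theta(\bX_1(\theta))$
is non-singular for every $\theta\in\Theta$.
\end{itemize}
\end{assA}

\begin{assB}[Dependence on the parameter]\mbox{}
\begin{itemize}
\item[(b.1)] $\vp(\cdot,\theta)\ne\vp$ for $\theta\ne\theta_0$. The map
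$\theta\mapsto\vp(\cdot,\theta)-1\in\cH$ is differentiable at $\theta_0$, and
the Gram matrix $Q$ of the vector $\dot\vp$ of its partial derivatives is
non-singular.
\item[(b.2)] $\E\sup_\theta|\tX_1(\theta)|^{2m}<\infty$, and there is
$\eta>0$ such that for all $\theta\in\Theta$ and $\delta>0$,
\[
\Big(\E\sup_{|\theta'-\theta|\le\delta}
|\tX_1(\theta')-\tX_1(\theta)|^{2m}\Big)^{1/(2m)}\le C\delta^\eta .
\]
\end{itemize}
\end{assB}

Condition (b.2) allows jumps in $\theta$, as is necessary for counts.

We call coefficients $\hat B$ in \eqref{eq:corr} \emph{regular} if they are
Hermitian in $t$ and have the following two properties. With probability
tending to one, $|\hat B(t,\theta)|\le C|t|$ for all $t,\theta$. There is a
deterministic function $B$ such that $\hat B(t,\theta_n)\stp B(t)$ for almost
every $t$ whenever $\theta_n\stp\theta_0$. For regular coefficients and
$g\in\cH$ put
\begin{gather*}
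r_t=f_t-\vp(t)-B(t)^Th_{\theta_0},\\
K_g=\int(f_t-\vp(t))\,\overline{g(t)}\,\omega(t)\dd t,\qquad
R_g=\int r_t\,\overline{g(t)}\,\omega(t)\dd t .
\end{gather*}
Here $K_g$ and $R_g$ are real functions of $x$ with mean zero under $P$.
Finally, let
\[
W(g)=\sum_{j\in\Z}\Cov\big(K_g(\bX_0),K_g(\bX_j)\big),\qquad
V(g)=\|R_g\|_2^2,\qquad g_a=a^TQ^{-1}\dot\vp\quad(a\in\R^q).
\]

\begin{theorem}[Asymptotic normality]\label{th:clt}
Let Assumptions A and B hold and let $H/n\to c\in(0,\infty]$. The three
choices in \eqref{eq:B} are regular. For all regular coefficients and all
$a\in\R^q$,
\[
\sqrt n\,a^T(\hat\theta-\theta_0)\std N(0,v(a)),\qquad
v(a)=W(g_a)+\frac{V(g_a)}c .
\]
The oracle estimator has asymptotic variance $W(g_a)$.
\end{theorem}

We attach the superscripts of \eqref{eq:B} to $r,R,V$ and $v$. Let $\Pi$ be
the orthogonal projection of $L^2(P)$ onto the polynomials in $x$ of degree
at most $m$. Let $\Pi_t$ be the projection onto the polynomials in
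$\la t,x\ra$ of degree at most $m$. Then
\begin{equation}\label{eq:res}
r_t^{\mc}=f_t-\vp(t),\qquad r_t^{\fu}=f_t-\Pi f_t,\qquad
r_t^{\cv}=\begin{cases}f_t-\Pi_tf_t,&t^T\Gamma t<k,\\
f_t-\vp(t),&t^T\Gamma t\ge k.\end{cases}
\end{equation}

\begin{corollary}[The best linear correction]\label{co:opt}
Under the conditions of Theorem~\ref{th:clt}, with $\omega$ fixed,
$v(a)\ge v^{\fu}(a)$ for all regular coefficients and all $a$. In particular,
$v^{\fu}\le\min(v^{\mc},v^{\cv})$. If $P$ has a Lebesgue density and
$c<\infty$, then $v^{\fu}(a)>W(g_a)$ for every $a\neq0$.
\end{corollary}

\section{Assessing the worst case of the control variates}\label{s4}

By \eqref{eq:res}, $\|r_t^{\cv}\|_2\le\|r_t^{\mc}\|_2$ for every $t$. We now
ask whether this implies any bound on $v^{\cv}/v^{\mc}$. We fix the process
that generates the data, the numbers $p,m,k$ and $c\in(0,\infty)$, and one of
the weights \eqref{eq:om}. Both estimators use this weight, so they differ
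only by the control variates.

\begin{assC}[Data generating process]
Condition (a.2) holds, $\E|X_1|^{2m}<\infty$, and $(X_1,\dots,X_{2p-1})$ has
a Lebesgue density.
\end{assC}

For a smooth function $\psi:\R^{2p-1}\to\R$ with compact support, consider
the stationary model
\begin{equation}\label{eq:model}
X_j(\theta)=X_j+\theta\,\psi(X_{j-p+1},\dots,X_{j+p-1}),\qquad\theta_0=0 .
\end{equation}
Its simulated blocks are affine functions of $\theta$, and
\begin{equation}\label{eq:dpsi}
\dot\vp_\psi(t)=\sum_{j=1}^p
\E\big[it_jf_t(\bX_1)\,\psi(X_{j-p+1},\dots,X_{j+p-1})\big].
\end{equation}
By dominated convergence this is the derivative in $\cH$. If
$\dot\vp_\psi\ne0$, Assumptions A and B hold on a sufficiently small interval
$\Theta$ around $0$, and $v^{\mc}(1)>0$ by Corollary~\ref{co:opt}. We define
the \emph{worst-case variance ratio}
\[
L=\sup_{\psi:\ \dot\vp_\psi\ne0}\ \frac{v^{\cv}(1)}{v^{\mc}(1)} .
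\]
It compares total asymptotic variances, including the part due to the data.

\subsection{Control variates with a threshold}

\begin{theorem}[Unbounded loss for every process]\label{th:thr}
Let Assumption C hold. If $0<k\le2$, then $L=\infty$. More generally,
$L=\infty$ for every finite $k>0$ such that $\vp$ does not vanish on the
whole ellipsoid $\{t:t^T\Gamma t=k\}$.
\end{theorem}

For a Gaussian process the theorem applies to every finite threshold.

\subsection{Linear processes without a threshold}

\begin{theorem}[Gaussian dichotomy]\label{th:lin}
Let $k=\infty$ and $p\ge m+1$. Let $X_j=\sum_{l\in\Z}b_lZ_{j-l}$, where
$\sum_lb_l^2<\infty$ and the $Z_l$ are iid and centered with finite moments
of all orders. Let Assumption C hold.
\begin{itemize}
\item[(a)] If $Z_0$ is Gaussian, then $v^{\cv}=v^{\fu}$ in every model
through $(X_j)$ that satisfies Assumptions A and B. In particular $L\le1$.
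\item[(b)] If $Z_0$ is not Gaussian, then $L=\infty$.
\end{itemize}
\end{theorem}

Causal ARMA processes whose innovations have a density are geometrically
mixing \citep{Mok}. They satisfy the hypotheses if the innovations are
centered and have all moments. Thus for $p=3$ and $m=2$, part (b) applies to
an AR(1) process with Laplace noise, and equally to one whose noise is an
arbitrarily small non-Gaussian perturbation of normal noise within this
class.

\begin{remark}
Changing $c$ changes $v^{\mc}$ by a factor that is bounded over all models.
Hence, when $L=\infty$, the ratio remains unbounded if the control variates
estimator is given any fixed multiple of the number of simulations of its
competitor. For $p=1$ and $k=\infty$ the corrections $\cv$ and $\fu$
coincide. We do not settle the case $k=\infty$, $2\le p\le m$.
\end{remark}

\section{The Poisson-AR model}\label{s5}

Let $(\xi_j)$ be a stationary centered Gaussian AR(1) process with
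coefficient $\phi$, innovation variance $\sigma^2$ and marginal variance
$\tau^2=\sigma^2/(1-\phi^2)$. Given $(\xi_j)$, the $X_j$ are independent
Poisson variables with means $\Lambda_j=e^{\beta+\xi_j}$. All three
components of $\theta=(\beta,\phi,\sigma)$ are estimated. A block is
simulated from fixed normal and uniform variables by the AR recursion and
inversion of the Poisson distribution function.

As in \citet{DSK} we take $p=3$, $m=2$ and the Laplace density $w$ with
Fourier transform $(1+|x|^2/(2\pi^2))^{-1}$. We fix $\phi\in(-1,1)$ and
consider the true parameters
\begin{equation}\label{eq:path}
\theta_0=\Big(-\tfrac94\tau^2,\ \phi,\ \tau\sqrt{1-\phi^2}\Big),
\qquad\text{and put}\quad D=e^{-3\tau^2/4}.
\end{equation}
As $\tau\to\infty$, $D$ is asymptotically the ratio of the variance of
$\Lambda_1$ to its mean.

\begin{theorem}[Unbounded loss for rare counts]\label{th:par}
Fix $\phi\in(-1,1)$, $k\in(0,\infty]$ and $c\in(0,\infty)$. Let $v^{\cv}$ be
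computed with the weight $\bar w$, and each of $v^{\mc}$ and $v^{\fu}$ with
either $w$ or $\bar w$. There is a constant $C$ such that for all
sufficiently large $\tau$, Assumptions A and B hold on a closed ball around
\eqref{eq:path}, and the following statements are true.
\begin{itemize}
\item[(a)] $v^{\cv}(a)\ge v^{\mc}(a)/(CD)>0$ for some
$a=(0,a_\phi,a_\sigma)\ne0$, which may depend on $\tau$.
\item[(b)] $v^{\cv}(a)\ge v^{\fu}(a)/(CD)$ for every $a=(0,a_\phi,a_\sigma)$.
\item[(c)] $v^{\mc}(a)\ge v^{\fu}(a)/(CD)$ for $a=(0,1,0)$.
\end{itemize}
\end{theorem}

By (a), the control variates can be much worse than no correction. By (b),
the estimators of both $\phi$ and $\sigma$ are improved by an unbounded
factor when the same moments are used through $\hat B^{\fu}$. The limit in
$n$ is taken first, and we make no claim about the size of these effects at a
given sample size.

\begin{remark}
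Simulating whole paths multiplies the oracle variance by the familiar factor
$1+1/c$ \citep{GMR}. Since $v^{\fu}$ is at least the oracle variance,
part (c) shows that for independent blocks the corresponding factor is
unbounded. In a path, an isolated count passes through all three positions of
the block, and its three contributions nearly cancel. In independent blocks
they do not. This qualifies the preference for independent blocks in
\citet[Remark~2.1]{DSK}.
\end{remark}

\appendix
\section{Appendix}

Under (a.2), Davydov's inequality
$|\Cov(U,U')|\le8\alpha^{1/2}(\E|U|^4\,\E|U'|^4)^{1/4}$ for variables with
mixing coefficient $\alpha$ \citep[Section~1.2.2]{Dou} gives
\begin{equation}\label{eq:dav}
n\,\E|\vp_n(t)-\vp(t)|^2\le C|t|^2,\qquad W(g)\le C\|K_g\|_4^2 .
\end{equation}
By \eqref{eq:w} and the Cauchy--Schwarz inequality, every $g\in\cH$ satisfies
\begin{equation}\label{eq:ana}
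\int e^{\delta_0|t|/4}|t|\,|g(t)|\,\omega(t)\dd t\le C\|g\| .
\end{equation}
In particular, $K_g$ is Lipschitz and real analytic.

\subsection{Proofs for Section~\ref{s3}}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Below, $\theta_n$ is any sequence with $\theta_n\stp\theta_0$.

\textbf{Step 1: Uniform bounds.}
For a class of functions with envelope $F$ and $L^2$-bracketing numbers
$N_{[\,]}$, the supremum of the iid empirical process has $L^2$-norm at most
$C\int_0^{\|F\|_{L^2}}(1+\log N_{[\,]}(s))^{1/2}\dd s$
\citep[Theorems~2.14.2 and~2.14.5]{VW}. Apply this to the real and imaginary
parts of
\[
|t|^{-1}\{f_t(\tX_1(\theta))-f_t(\tX_1(\theta_0))\},\qquad
|\theta-\theta_0|\le\delta .
\]
Since $|f_t(x)-f_t(y)|\le|t||x-y|$, condition (b.2) and a covering of
$\Theta$ by balls give $N_{[\,]}(s)\le1+Cs^{-q/\eta}$ and
$\|F\|_{L^2}\le C\delta^\eta$, uniformly in $t$. With
$\mathbb G_H(t,\theta)=\sqrt H(\vp_H(t,\theta)-\vp(t,\theta))$ we obtain
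\[
\E\sup_{|\theta-\theta_0|\le\delta}
|\mathbb G_H(t,\theta)-\mathbb G_H(t,\theta_0)|^2\le|t|^2\varrho(\delta),
\]
where $\varrho$ is finite, does not depend on $t$ or $H$, and tends to $0$ as
$\delta\to0$. Also $\E|\mathbb G_H(t,\theta_0)|^2\le C|t|^2$. Integration
over $t$ gives
\begin{equation}\label{eq:G}
\sup_\theta\|\mathbb G_H(\cdot,\theta)\|=O_P(1),\qquad
\|\mathbb G_H(\cdot,\theta_n)-\mathbb G_H(\cdot,\theta_0)\|\stp0 .
\end{equation}
By H\"older's inequality, a monomial in $\tX_1(\theta)$ of degree at most $m$
has oscillation $O(\delta^\eta)$ in $L^2$ over balls of radius $\delta$. The
same argument therefore gives
\begin{equation}\label{eq:h}
\sup_\theta\sqrt H|\bar h(\theta)|=O_P(1),\qquad
\sqrt H|\bar h(\theta_n)-\bar h(\theta_0)|\stp0 .
\end{equation}

\textbf{Step 2: Regularity.}
Monomials of degree at most $2m$ have oscillation $O(\delta^\eta)$ in $L^1$.
For fixed $t$, so do products of $f_t$ with monomials of degree at most $m$.
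By bracketing, $\hat S(\theta)$ and $\hat b(t,\theta)$ converge in
probability, uniformly in $\theta$, to their population versions, which are
continuous in $\theta$. This gives the convergence of the coefficients
\eqref{eq:B} for $t^T\Gamma t\notin\{0,k\}$, and formula \eqref{eq:res}.
Since $A_t(A_t^T\hat SA_t)^{-1}A_t^T\le\hat S^{-1}$, all three choices
satisfy
\[
|\hat B(t,\theta)|\le\frac{|\hat b(t,\theta)|}{\lambda_{\min}(\hat S)}
\le|t|\,\frac{(\operatorname{tr}\hat S)^{1/2}}{\lambda_{\min}(\hat S)}
\Big(\frac1H\sum_{j=1}^H|\tX_j(\theta)|^2\Big)^{1/2}.
\]
The bound $C|t|$ follows from (a.3), compactness and (b.2).

\textbf{Step 3: Linearization.}
For regular coefficients, dominated convergence gives
$\|\hat B(\cdot,\theta_n)-B\|\stp0$ componentwise. By \eqref{eq:G} and
\eqref{eq:h}, the error $E_H(\theta)=\hat\vp(\cdot,\theta)-\vp(\cdot,\theta)$
satisfies
\[
\sup_\theta\|E_H(\theta)\|=O_P(H^{-1/2}),\qquad
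E_H(\theta_n)=\frac1H\sum_{j=1}^Hr_\cdot(\tX_j(\theta_0))+o_P(H^{-1/2})
\quad\text{in }\cH .
\]
Together with \eqref{eq:dav} this shows that
\[
U_n=\sqrt n(\vp_n-\vp)-\frac{\sqrt n}H\sum_{j=1}^Hr_\cdot(\tX_j(\theta_0))
\]
has norm $O_P(1)$. Moreover $\omega_n/\omega\stp1$ uniformly. Comparing
\eqref{eq:crit} at $\hat\theta$ and at $\theta_0$ yields
$\|\vp(\cdot,\hat\theta)-\vp\|=O_P(n^{-1/2})$. The map
$\theta\mapsto\vp(\cdot,\theta)-1\in\cH$ is continuous by (b.2). Hence (a.1)
and (b.1) give first $\hat\theta\stp\theta_0$ and then
$\hat s=\sqrt n(\hat\theta-\theta_0)=O_P(1)$.

For any $s_n=O_P(1)$, the criterion at $\theta_0+s_n/\sqrt n$, multiplied by
$n$, equals $\|U_n-s_n^T\dot\vp\|^2+o_P(1)$. The quadratic is minimized at
$s^*=Q^{-1}(\dot\vp,U_n)$. Comparison of $\hat s$ with $s^*$ gives
$(\hat s-s^*)^TQ(\hat s-s^*)=o_P(1)$, so that
\[
a^T\hat s=\frac1{\sqrt n}\sum_{j=1}^nK_{g_a}(\bX_j)
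-\frac{\sqrt n}{H}\sum_{j=1}^HR_{g_a}(\tX_j(\theta_0))+o_P(1).
\]
The two sums are independent. The second has iid terms. The first obeys the
central limit theorem for stationary sequences with a finite fourth moment
and $\sum\alpha_j^{1/2}<\infty$ \citep[Theorem~18.5.3]{IL}. For the oracle
estimator $E_H=0$ and the second sum is absent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:opt}]
The difference $K_g-R_g$ is a polynomial of degree at most $m$, and
$R_g^{\fu}=K_g-\Pi K_g$. Hence $V(g)\ge V^{\fu}(g)$. If $P$ has a density and
$V^{\fu}(g)=0$, the analytic function $K_g$ agrees with a polynomial on a set
of positive Lebesgue measure, and so everywhere. Its gradient is the Fourier
transform of the integrable function $it\,\overline{g(t)}\omega(t)$ and tends
to zero at infinity. Thus the gradient vanishes and $g=0$. Finally,
$g_a\ne0$ for $a\ne0$.
\end{proof}

\subsection{Proofs for Section~\ref{s4}}

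Both theorems rest on the following consequence of a bounded ratio.

\begin{lemma}\label{le:T}
Let Assumption C hold and let $L<\infty$. Then there is a bounded linear
operator $T:L^4(P)\to L^2(P)$ between the complex spaces such that $T1=0$ and
$Tf_t=r_t^{\cv}$ whenever $t^T\Gamma t\notin\{0,k\}$.
\end{lemma}

\begin{proof}
By $L<\infty$ and \eqref{eq:dav},
\begin{equation}\label{eq:RK}
\|R_g^{\cv}\|_2\le C\|K_g\|_4
\end{equation}
for all $g$ in the linear space $\{\dot\vp_\psi\}$. We claim that this space
is dense in $\cH$. Let $b\in\cH$ be orthogonal to it, and put
$F_j(x)=\int it_jf_t(x)\overline{b(t)}\omega(t)\dd t$. By \eqref{eq:dpsi} and
stationarity,
\[
\E\Big[\psi(X_{1-p},\dots,X_{p-1})
\sum_{j=1}^pF_j(X_{1-j},\dots,X_{p-j})\Big]=0\quad\text{for all }\psi .
\]
So $\sum_jF_j(x_{1-j},\dots,x_{p-j})$ vanishes on a subset of $\R^{2p-1}$ of
positive Lebesgue measure. It is analytic by \eqref{eq:ana}, and hence
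vanishes identically. Its $p$ summands are Fourier transforms of finite
measures that have densities on $p$ different coordinate subspaces of
dimension $p$. These measures are mutually singular, so each of them is zero.
Thus $b=0$, which proves the claim.

Since $\|r_t^{\cv}\|_2\le\|r_t^{\mc}\|_4\le C|t|$, both sides of
\eqref{eq:RK} are continuous on $\cH$, and \eqref{eq:RK} holds for all
$g\in\cH$. Take finitely many $t_l$ with $t_l^T\Gamma t_l\notin\{0,k\}$ and
numbers $z_l\in\C$. Let $g$ be the combination of indicators of small balls
around $t_l$ and $-t_l$ whose terms give the measure
$\overline g\,\omega\dd t$ the masses $z_l$ and $\overline{z_l}$. The maps
$t\mapsto r_t^{\cv}\in L^2(P)$ and $t\mapsto r_t^{\mc}\in L^4(P)$ are
continuous at $\pm t_l$. Shrinking the balls, we get
\[
\Big\|\Re\sum_lz_lr_{t_l}^{\cv}\Big\|_2
\le C\Big\|\Re\sum_lz_lr_{t_l}^{\mc}\Big\|_4 .
\]
Replacing $z_l$ by $iz_l$ gives the same for the imaginary parts. Centering
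at most doubles an $L^4$-norm, so
$\|\sum_lz_lr_{t_l}^{\cv}\|_2\le C\|z_0+\sum_lz_lf_{t_l}\|_4$ for every
$z_0\in\C$. Thus $T$ is well defined and bounded on the span of $1$ and these
$f_t$. By the uniqueness theorem for Fourier transforms, this span is dense
in $L^4(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thr}]
Suppose that $L<\infty$. Take any $u$ with $u^T\Gamma u=1$, and put
$Y=\la u,\bX_1-\E\bX_1\ra$ and $\chi(s)=\E e^{isY}$. Since $\E Y^4<\infty$,
the map $s\mapsto e^{isY}\in L^4(P)$ is continuously differentiable. By
Lemma~\ref{le:T}, so are
\[
I_1(s)=\E[Y\,Te^{isY}],\qquad I_2(s)=\E[(Y^2-1)\,Te^{isY}].
\]
By \eqref{eq:res} both vanish for $0<s<\sqrt k$, whereas $I_1=-i\chi'$ and
$I_2=-\chi''-\chi$ for $s>\sqrt k$. From $I_1'(\sqrt k)=I_2(\sqrt k)=0$ we get
$\chi(\sqrt k)=0$. As $u$ was arbitrary, $\vp$ vanishes on the whole
ellipsoid. For $k\le2$ this is impossible, because $\cos y>1-y^2/2$ for
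$y\ne0$ gives $\Re\chi(\sqrt k)>1-k/2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
Write $Y_t=\la t,\bX_1\ra$.

(a) For a Gaussian block, the conditional expectation given $Y_t$ of a
polynomial of degree at most $m$ is a polynomial in $Y_t$ of degree at most
$m$. Thus $f_t-\Pi_tf_t$, which is a function of $Y_t$, is orthogonal to the
range of $\Pi$. Hence $\Pi_tf_t=\Pi f_t$, and Corollary~\ref{co:opt} applies.

(b) We assume $L<\infty$ and show that $Z_0$ is Gaussian. Let $\mu_r(t)$ and
$\kappa_r(t)$ be the $r$th moment and cumulant of $Y_t$. They are homogeneous
polynomials in $t$, which we extend to $\C^p$. With
$\ell_l(t)=\sum_{j=1}^pb_{j-l}t_j$ and the cumulants $\kappa_r^Z$ of $Z_0$,
\begin{equation}\label{eq:cum}
\kappa_r(t)=\kappa^Z_r\sum_{l\in\Z}\ell_l(t)^r,\qquad r\ge2,\ t\in\C^p .
\end{equation}
Since $\Gamma$ is non-singular, the real forms $\ell_l$ have no common zero
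in $\C^p\setminus\{0\}$.

\textbf{Step 1: The regression coefficients are polynomials.}
Let $t\ne0$ be real. Then $Y_t^r$ is the limit in $L^4(P)$ of
$\{(f_{st}-1)/(is)\}^r$ as $s\to0$. This is a linear combination of $1$ and
functions $f_{s't}$ with $s'\neq0$, and $\Pi_{s't}=\Pi_t$. Lemma~\ref{le:T}
gives
\[
\Pi(I-T)Y_t^r=\Pi_tY_t^r=:\sum_{\nu=0}^mc_{r\nu}(t)Y_t^\nu .
\]
The left-hand side is a polynomial in $t$ with coefficients in the range of
$\Pi$, and the monomials of degree at most $m$ are linearly independent in
$L^2(P)$. Comparing the coefficients of $x_1^\nu$ and $x_2^\nu$ shows that
$t_1^\nu c_{r\nu}(t)$ and $t_2^\nu c_{r\nu}(t)$ are polynomials. Since
$t_1^\nu$ and $t_2^\nu$ are coprime, $c_{r\nu}$ is a polynomial. The normal
equations therefore extend to all $t\in\C^p$:
\begin{equation}\label{eq:normal}
\mu_{r+j}(t)=\sum_{\nu=0}^mc_{r\nu}(t)\mu_{\nu+j}(t),\qquad
r\ge0,\quad 0\le j\le m .
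\end{equation}

\textbf{Step 2: A frequency at which all cumulants vanish.}
The $m$ homogeneous polynomials $\mu_2,\dots,\mu_{m+1}$ in $p\ge m+1$
variables have a common zero $t^*\in\C^p\setminus\{0\}$. Also $\mu_1=0$.
Taking $j=1$ in \eqref{eq:normal} gives $\mu_r(t^*)=0$, and hence
$\kappa_r(t^*)=0$, for all $r\ge1$.

\textbf{Step 3: A hypersurface of such frequencies.}
The Hankel determinant $\Delta(t)=\det(\mu_{\nu+j}(t))_{\nu,j=0}^m$ is a
homogeneous polynomial of degree $m(m+1)$, and it is positive for real
$t\neq0$. Let $t\in\C^p$ satisfy $\Delta(t)=0$. Choose
$(y_0,\dots,y_m)\ne0$ with $\sum_jy_j\mu_{\nu+j}(t)=0$ for $\nu=0,\dots,m$.
By \eqref{eq:normal}, $\sum_jy_j\mu_{r+j}(t)=0$ for all $r\ge0$.

The $\mu_r(t)$ therefore grow at most geometrically, and
$M(s)=\sum_r\mu_r(t)s^r/r!$ is an entire function of exponential type with
$M(0)=1$. Let $\zeta_j$ be its zeros, counted with multiplicity. By
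Hadamard's factorization theorem, $\sum_j|\zeta_j|^{-2}<\infty$ and
\begin{equation}\label{eq:had}
\kappa_r(t)=-(r-1)!\sum_j\zeta_j^{-r},\qquad r\ge2 .
\end{equation}
By \eqref{eq:cum} and Step 2,
$\kappa_r(t)\sum_l\ell_l(t^*)^r=\kappa_r(t^*)\sum_l\ell_l(t)^r=0$. Hence the
square summable family $z_{jl}=\ell_l(t^*)/\zeta_j$ satisfies
$\sum_{j,l}z_{jl}^r=0$ for all $r\ge2$. The meromorphic function
$\sum_{j,l}z_{jl}^2/(1-sz_{jl})$ then vanishes near $s=0$, and so
identically. A non-zero $z_{jl}$ would produce a pole, so all $z_{jl}$ are
zero. Since some $\ell_l(t^*)$ is non-zero, $M$ has no zeros. By
\eqref{eq:had}, $\kappa_r(t)=0$ for all $r\ge2$.

In particular $\kappa_2(t)=t^T\Gamma t$ vanishes wherever $\Delta$ does. By
the Nullstellensatz, $\Delta$ divides a power of $t^T\Gamma t$, which is
irreducible because $p\ge3$. The two polynomials thus have the same zeros,
and
\begin{equation}\label{eq:cone}
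\kappa_r(t)=0\quad\text{for all }r\ge2\text{ and all }t\in\C^p
\text{ with }t^T\Gamma t=0 .
\end{equation}

\textbf{Step 4: Normality.}
After a real linear change of the variable $t$ we may take $\Gamma=I$. Let
$u,u'$ be the first two columns of a Haar distributed element of $SO(p)$.
Then $t=u+iu'$ satisfies $t^Tt=0$. For real linear forms $\ell\ne\pm\ell'$,
the quadratic form $F=\ell^2-\ell'^2$ is non-zero, and
\[
|\ell(t)|^2-|\ell'(t)|^2=F(u)+F(u').
\]
This analytic function on the connected group $SO(p)$ is not identically
zero. Otherwise every orthonormal triple would satisfy
$F(u)=-F(u')=F(u'')=-F(u)$, forcing $F=0$. It is thus almost surely non-zero.

We can therefore fix $t\neq0$ with $t^Tt=0$ such that
$|\ell_l(t)|=|\ell_{l'}(t)|$ only if $\ell_l=\pm\ell_{l'}$. Let $l_0$
maximize $|\ell_l(t)|$. By dominated convergence,
$\sum_l(\ell_l(t)/\ell_{l_0}(t))^r$ tends to a positive integer as
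$r\to\infty$ through even values. By \eqref{eq:cum} and \eqref{eq:cone},
$\kappa_r^Z=0$ for all large even $r$.

We finish as in classical characterizations of the normal law \citep{KLR}.
The variable $Z_0-Z_1$ has only finitely many non-zero cumulants. Its moment
series is therefore entire, and its chf is the exponential of a polynomial.
By the theorem of Marcinkiewicz such a law is normal. By the theorem of
Cram\'er, so is its independent summand $Z_0$.
\end{proof}

\subsection{Proofs for Section~\ref{s5}}

Let $e_1,e_2,e_3$ be the unit vectors. Put $u_j(t)=e^{it_j}-1$ and
\begin{gather*}
\rho_j=u_j-\frac{t_j}{|t|^2}\sum_{l=1}^3t_lu_l,\qquad
\gamma_0=\sum_{j=1}^3u_j,\qquad\gamma_1=\sum_{j=1}^3u_j^2,\qquad
\gamma_2=\begin{cases}u_1u_2+u_2u_3,&\phi\ge0,\\u_1u_3,&\phi<0.\end{cases}
\end{gather*}
The $\gamma_i$ are linearly independent. They will span the limiting tangent
space of the model, and $\rho_j$ will be the limiting residual at $e_j$. Let
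$(\cdot,\cdot)_\infty$ be the inner product for a weight $\omega_\infty$,
which is either $w$ or $w/|t|^2$.

\begin{lemma}\label{le:nz}
Let $g=y_0\gamma_0+y_1\gamma_1+y_2\gamma_2\ne0$ with real $y_i$, and let
$(\gamma_0,g)_\infty=0$.
\begin{itemize}
\item[(a)] If $\omega_\infty=w/|t|^2$, then $(\rho_j,g)_\infty\ne0$ for some
$j$.
\item[(b)] For either weight, if $y_2\ne0$, then $(u_1-u_2,g)_\infty\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eps=1/(2\pi^2)=0.0506\ldots$ Both weights are invariant under
permutations of the coordinates. Hence $u_1-u_2$ and $\rho_1-\rho_2$ are
orthogonal to symmetric functions. The function $g$ is the sum of a symmetric
function and $\pm y_2u_1u_3$.

(a) Up to a constant factor,
$\omega_\infty(t)=e^{-|t|/\sqrt\eps}/(4\pi|t|^3)$. We use polar coordinates,
the formula
$\int_0^\infty(1-\cos sz)e^{-s/\sqrt\eps}s^{-1}\dd s
=\frac12\log(1+\eps z^2)$,
and the moments of the uniform law on the sphere. For $|x|^2<1/\eps$ they
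give
\begin{align*}
\int(1-\cos\la t,x\ra)\,\omega_\infty\dd t&=\sum_{r\ge1}\eps_r|x|^{2r},
\qquad\eps_r:=\frac{(-1)^{r-1}\eps^r}{2r(2r+1)},\\
\int\frac{t_jt_l}{|t|^2}(1-\cos\la t,x\ra)\,\omega_\infty\dd t
&=\sum_{r\ge1}\eps_r\frac{\delta_{jl}|x|^{2r}+2r\,x_jx_l|x|^{2r-2}}{2r+3}.
\end{align*}
Expand $\gamma_0$, $\gamma_1$ and $u_1u_3$ into exponentials and use
$\Re(u_l\overline{f_t(x)})=\cos\la t,x-e_l\ra-\cos\la t,x\ra$. Only vectors
of squared length at most $5$ occur. Each of the following inner products is
then found to equal $\sum_r\eps_rd_r$:
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|l|rrr}
&d_r&d_1&d_2&d_3\\\hline
(u_1,\gamma_0)_\infty&6-2^{r+1}&2&-2&-10\\
(u_1,\gamma_1)_\infty&3\cdot4^r+2^{r+2}-2\cdot5^r-10&0&4&-36\\
(\rho_1,\gamma_0)_\infty&\frac{4r+12-(r+1)2^{r+2}}{2r+3}&0&-4&-\frac{104}9\\
(\rho_1,\gamma_1)_\infty&2\cdot4^r+
\frac{(r+1)2^{r+3}-8r-20-(24r+20)5^{r-1}}{2r+3}&0&-8&-104\\
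(\rho_1-\rho_2,u_1u_3)_\infty&
\frac{(2r+6)3^{r-1}-(r+2)2^r-2}{2r+3}&0&\frac{12}7&\frac{22}3
\end{array}
\]
In the last row $|d_r|\le3^r$. The terms with $r\ge3$ contribute at most
$(3\eps)^3/\{42(1-3\eps)\}<0.04\,\eps^2$ in absolute value, while
$\eps_2d_2=-\frac3{35}\eps^2$. So this inner product is non-zero, which
proves (a) if $y_2\ne0$.

In the first four rows $|d_r|\le3\cdot5^r$ for $r\ge4$. The terms with
$r\ge4$ contribute at most $3(5\eps)^4/\{72(1-5\eps)\}<0.1\,\eps^2$. Hence
\begin{gather*}
(u_1,\gamma_0)_\infty\ge6.5\,\eps^2,\qquad
|(u_1,\gamma_1)_\infty|\le0.35\,\eps^2,\\
|(\rho_1,\gamma_0)_\infty|\le0.3\,\eps^2,\qquad
(\rho_1,\gamma_1)_\infty\ge0.17\,\eps^2,
\end{gather*}
and these four numbers form a non-singular matrix. If $y_2=0$, then
$(u_1,g)_\infty=\frac13(\gamma_0,g)_\infty=0$ by symmetry, and so
$(\rho_1,g)_\infty\ne0$.

(b) Write $\Psi(|x|^2)=\int(1-\cos\la t,x\ra)\omega_\infty\dd t$. The same
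expansion gives $(u_1-u_2,u_1u_3)_\infty=\Psi(3)-\Psi(2)-\Psi(1)$. For the
two weights, $\Psi(s)$ is a positive multiple of $s/(1+\eps s)$ and of
$\int_0^1\log(1+\eps sz^2)\dd z$, respectively. Both are strictly concave and
vanish at $0$, so $\Psi(3)<\Psi(2)+\Psi(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:par}]
Limits refer to $\tau\to\infty$. Except in the verification of (b.2),
constants do not depend on $\tau$. Put $\lambda=\E\Lambda_1$. Along
\eqref{eq:path},
\begin{equation}\label{eq:mom}
\lambda=e^{-7\tau^2/4},\qquad\E\Lambda_1^2=\lambda D,\qquad
\E\Lambda_1^3=e^{-9\tau^2/4}\le\lambda,\qquad\E\Lambda_1^4=\lambda/D .
\end{equation}
Thus $\Gamma/\lambda\to I$ and
$P(\{e_j\})=\E[\Lambda_je^{-\Lambda_1-\Lambda_2-\Lambda_3}]\sim\lambda$.
Multiplying the weight by a constant does not change $v$, so we replace
$\bar w$ by $\lambda\bar w$. Then $\omega/\omega_\infty\to1$ uniformly for
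both choices of weight.

\textbf{Step 1: The tangent space.}
We have $\vp=\E U$ with $U=\exp(\sum_j\Lambda_ju_j)$, where $|U|\le1$ and
$|U-1|\le2\sum_j\Lambda_j$. Use the coordinates $(\lambda,\tau^2,\phi)$, in
which $\Lambda_j=\lambda e^{\xi_j-\tau^2/2}$. Then
$G_0:=\partial_\lambda\vp=\lambda^{-1}\sum_ju_j\E[\Lambda_jU]$, and
\eqref{eq:mom} gives
\begin{equation}\label{eq:G0}
|G_0(t)-\gamma_0(t)|\le CD|t| .
\end{equation}
For $\partial\in\{\partial_{\tau^2},\partial_\phi\}$, Gaussian integration by
parts gives
\[
\partial\vp=\frac12\sum_{j,l=1}^3\partial(\tau^2\phi^{|j-l|})\,
u_ju_l\,\E[\Lambda_j\Lambda_lU].
\]
Under the measure tilted by $\Lambda_j\Lambda_l$, each $\log\Lambda_i$ is
normal with variance $\tau^2$ and mean at most $\beta+2\tau^2=-\tau^2/4$. So
$U\to1$ in probability under this measure, and
$\E[\Lambda_j\Lambda_lU]\sim\E[\Lambda_j\Lambda_l]
=\lambda^2\exp(\tau^2\phi^{|j-l|})$. Define
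\[
G_1=\frac{2\,\partial_{\tau^2}\vp}{\lambda D},\qquad
G_2=\frac{\partial_\phi\vp}{\tau^2\E[\Lambda_1\Lambda_2]}\ \ (\phi\ge0),\qquad
G_2=\frac{\partial_\phi\vp}{2\phi\tau^2\E[\Lambda_1\Lambda_3]}\ \ (\phi<0).
\]
Then $G_i\to\gamma_i$ pointwise and $|G_i(t)|\le C|t|$. The Gram matrix of
$G_0,G_1,G_2$ therefore has a non-singular limit.

\textbf{Step 2: Assumptions A and B.}
The derivatives above are continuous in $\theta$ and locally bounded by a
multiple of $|t|$, which gives differentiability in $\cH$. By Step 1, $Q$ is
non-singular for large $\tau$. The moments $\E X_1$, $\E X_1(X_1-1)$ and
$\E X_1X_2$ determine $\theta$. This proves (b.1). Condition (a.3) holds
because the support is $\{0,1,\dots\}^3$.

Let $\Lambda^-$ and $\Lambda^+$ be the extreme values of a simulated
intensity over a $\delta$-ball in $\Theta$. Inversion is monotone in the
intensity. So the oscillation of the count is at most a variable $O\ge0$ with
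$\E O=\E(\Lambda^+-\Lambda^-)\le C\delta$ and with moments of all orders
bounded in $\delta$. Thus $\E O^4\le(\E O\,\E O^7)^{1/2}\le C\delta^{1/2}$,
which gives (b.2).

For a Gaussian process the maximal correlation between past and future is
attained by linear functions \citep{KR}. For $(\xi_j)$ it is therefore
$|\phi|^l$ at lag $l\ge1$. By conditional independence, the same bound holds
for $(X_j)$. This proves (a.2). It also shows that the long-run variance of
any function of a block is at most $C$ times its variance.

\textbf{Step 3: Normalization.}
Let $a=(0,a_\phi,a_\sigma)\ne0$. Since $(g_a,\dot\vp)=a^T$, the numbers
$(g_a,G_i)$ do not depend on the weight. Also $(g_a,G_0)=0$, because
$G_0=\lambda^{-1}\partial_\beta\vp$. By homogeneity we may assume that
\begin{equation}\label{eq:norm}
(g_a,G_1)^2+(g_a,G_2)^2=1 .
\end{equation}
By Step 1, the coefficient vector of $g_a$ in the basis $G_0,G_1,G_2$ is
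bounded and bounded away from zero. Hence $|g_a(t)|\le C|t|$. Every sequence
of pairs $(\tau,a)$ with $\tau\to\infty$ has a subsequence along which $g_a$
converges pointwise to a function $g$ as in Lemma~\ref{le:nz}.

\textbf{Step 4: Upper bounds.}
Put $s_j=(u_j,g_a)=K_{g_a}(e_j)-K_{g_a}(0)$. By \eqref{eq:G0},
\[
|s_1+s_2+s_3|=|(\gamma_0-G_0,g_a)|\le CD .
\]
Write $K_{g_a}(x)=K_{g_a}(0)+\sum_js_jx_j+J(x)$ and $N=x_1+x_2+x_3$. On the
support of $P$, the remainder $J$ vanishes if $N\le1$, and $|J|\le CN$
because $K_{g_a}$ has a bounded Lipschitz constant. Thus
\[
\|J\|_2^2\le C\,\E N(N-1)=C\,\E(\Lambda_1+\Lambda_2+\Lambda_3)^2\le C\lambda D .
\]
The linear part has the same long-run variance as $(s_1+s_2+s_3)X_j$, which
is $O(\lambda D^2)$ by Step 2. Hence $W(g_a)\le C\lambda D$. Also
$V^{\fu}(g_a)\le\|J\|_2^2$. If $s_1=s_2=s_3$, then each $s_j$ is $O(D)$ and
$V^{\mc}(g_a)\le C\lambda D$. So
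\begin{equation}\label{eq:up}
v^{\fu}(a)\le C\lambda D,\qquad\text{and}\qquad
v^{\mc}(a)\le C\lambda D\quad\text{if }s_1=s_2=s_3 .
\end{equation}
The process is time reversible for every $\theta$. Thus $g_a$ and $\omega$
are invariant under the exchange of $t_1$ and $t_3$, and $s_1=s_3$. The
equation $s_1=s_2$ is one linear condition on $(a_\phi,a_\sigma)$, so it has
a solution satisfying \eqref{eq:norm}. For this solution $v^{\mc}(a)>0$.
Otherwise $K_{g_a}$ would vanish on $\{0,1,\dots\}^3$, whereas
$\E K_{g_a}(\bX_1(\theta))$ has gradient $a\neq0$ at $\theta_0$.

\textbf{Step 5: The residuals at an isolated count.}
Fix $t\ne0$. Eventually $t^T\Gamma t<k$. Let $Y=\la t,\bX_1-\E\bX_1\ra$. By
\eqref{eq:mom}, $\E|Y|^\nu=O(\lambda)$ for $\nu=1,2,3$, and
$\E Y^2\sim\lambda|t|^2$. Since $|\phi|<1$, the mixed fourth moments of the
intensities are $o(\E\Lambda_1^4)$. Jensen's inequality gives
\[
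\E\la t,\bX_1\ra^4\ge\E\Big(\sum_jt_j\Lambda_j\Big)^4
\sim\frac\lambda D\sum_jt_j^4 ,
\]
and so $\E Y^4/\lambda\to\infty$. An orthogonal basis of the range of $\Pi_t$
consists of $1$, $Y$ and $Y^{(2)}=Y^2-(\E Y^3/\E Y^2)Y-\E Y^2$. We have
$\|Y^{(2)}\|_1=O(\lambda)$ and $\|Y^{(2)}\|_2^2/\lambda\to\infty$. Hence the
coefficient of $Y^{(2)}$ in $\Pi_tf_t$ tends to $0$, while the value of
$Y^{(2)}$ at $e_j$ stays bounded. The coefficient of $1$ is $\vp(t)\to1$.
Since $\E[X_lf_t(\bX_1)]=e^{it_l}\E[\Lambda_lU]\sim\lambda e^{it_l}$, the
coefficient of $Y$ tends to $\sum_lt_lu_l/|t|^2$. Therefore
\[
r_t^{\cv}(e_j)\to\rho_j(t),\qquad r_t^{\mc}(e_j)\to u_j(t).
\]
Both sequences are bounded by $C|t|$, uniformly in $t$, because
$P(\{e_j\})|r_t(e_j)|^2\le\|r_t\|_2^2\le t^T\Gamma t$.

\textbf{Step 6: Lower bounds.}
We have $V(g_a)\ge\sum_jP(\{e_j\})R_{g_a}(e_j)^2$. Along a subsequence as in
Step 3, dominated convergence and Lemma~\ref{le:nz}(a) give
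\[
\liminf\frac{V^{\cv}(g_a)}\lambda\ge\sum_{j=1}^3(\rho_j,g)_\infty^2>0 .
\]
Hence $v^{\cv}(a)\ge\lambda/C$ for all large $\tau$, uniformly over
\eqref{eq:norm}. Together with Step 4 this proves (a) and (b).

If $a$ is a multiple of $(0,1,0)$, then also $(g_a,G_1)=0$. The limit $g\ne0$
is then orthogonal to $\gamma_0$ and $\gamma_1$, so $y_2\ne0$. By
Lemma~\ref{le:nz}(b),
$\liminf V^{\mc}(g_a)/\lambda\ge\sum_j(u_j,g)_\infty^2>0$. Together with
\eqref{eq:up} this proves (c).
\end{proof}

\end{document}
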